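# A RELU LAYER WITH TRAINED OUTPUT WEIGHTS GOES DORMANT WHEN ITS WIDTH EXCEEDS THE CORRELATION TIME OF ITS TARGET: PHASE DIAGRAM AND ENTRY TIME

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The drift speeds at which a ReLU unit goes dormant are known for an isolated unit with a fixed output weight, but that theory mispredicts layers. We solve a layer of $K$ units whose weights, thresholds and output weights are all trained by online stochastic gradient descent on a randomly drifting teacher. For a small hidden-layer step and a width proportional to the large input dimension, we prove that every unit follows one closed system of equations. The system has a critical width. Let $N$ be the integrated correlation time of the linear part of the target, counted in examples and weighted by its share of the target variance. If $K\ge N$, the activity of every unit tends to zero. If $K/N$ is any constant below one and there are enough units per input coordinate, every unit keeps an activity bounded away from zero. Both statements hold at every admissible learning rate. With a single small learning rate and orthogonal initialization, the phase diagram and entry time are explicit. The diagram has a third phase, in which every unit becomes linear; for wide layers it occupies $K/N<1/2-1/\pi$.

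## 1 INTRODUCTION

Networks trained on changing targets accumulate ReLU units that respond to almost no input (Sokar et al., 2023; Dohare et al., 2024). They also accumulate units that respond to almost every input and so act linearly (Lyle et al., 2025). One would like to know in advance which widths, learning rates and rates of change avoid both outcomes.

Anonymous (2027), called the source paper below, locates the dormancy boundary for one unit with a fixed output weight. There dormancy needs a large learning rate, comes with a growing weight vector, and disappears when the output weight is trained. Its experiments on a layer contradict this picture. The layer trains its output weights and still loses units, at effective rates where none should be lost, and the lost units shrink. The source paper leaves the layer open.

We keep its Gaussian inputs and random-walk drift and treat the layer. The relevant motion is of second order in the step size, so ordinary order-parameter equations do not contain it. Each output weight fluctuates partly because of sampling noise and partly because it follows the target. The first fluctuation raises the threshold of the unit and the second lowers it. Every unit receives the full noise, whereas the response to the target is divided among all units. The outcome therefore depends on the width.

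*Question 1:* does a fully trained layer under drift obey closed equations? *Question 2:* which widths and drift speeds make it dormant, and can a smaller learning rate prevent this? *Question 3:* how many steps does entry take?

We make three contributions. (1) We derive the layer equations from the discrete algorithm, with an error that vanishes uniformly over all units (Theorem 2). (2) We prove that the critical width is $K=N$, independently of the learning rate (Theorem 4), and give the three-phase diagram (Theorem 5). (3) We express the entry time as one explicit integral (Corollary 6).

## 2 RELATED WORK

**Plasticity loss and dormant units.** Joudaki et al. (2026) show that saturated configurations trap gradient descent, and Liu & Mou (2026) show that slow change can preserve plasticity. A downward force on pre-activations has been derived at initialization (Shvetsov et al., 2026) and at a task switch with fixed features (Nakatsuka & Kubo, 2026). Zhao et al. (2026) prove that two bias-free units can be trapped after pretraining. To our knowledge, no earlier result gives a dormancy boundary in width and drift speed.

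**Statistical physics of online learning under drift.** The drift model goes back to Biehl & Schwarze (1993). Straat et al. (2022) treat a fixed number of ReLU units without thresholds, and the source paper adds thresholds for one and two units. Zhou et al. (2026) study widths proportional to the dimension with a fixed teacher. Our Gram matrix expansion follows the idea of El Karoui (2010), and our averaging uses the Poisson-equation method of Benveniste et al. (1990). Marion & Berthier (2023) use a fast output layer for fixed targets.

**Slow motion caused by gradient noise.** Label noise drives a slow decrease of the Hessian trace (Blanc et al., 2020; Li et al., 2022). Experiments link such noise to dead or sparsely active units (Cornacchia et al., 2021; Andriushchenko et al., 2023; Ratzon et al., 2024). Zhang et al. (2026) prove that oscillating output weights shrink the first layer of a linear network. The term $T$ in our equations is an instance of this known effect. What is new is the opposing term created by a temporally correlated target, its exact value in a layer, and the resulting transitions.

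## 3 PRELIMINARIES

### 3.1 Gaussian moments of a thresholded unit

Let $z$ be standard Gaussian. As functions of $m$, write $\varphi$ for its density and
$$a=\Pr(z>m),\quad M=\mathbb E(z-m)_+=\varphi-ma,\quad S=\mathbb E(z-m)_+^2=a-mM,\quad V=S-M^2-a^2 .$$
Thus $V>0$ is the variance left after the best affine fit to $(z-m)_+$. Define the *restoring profile*
$$\omega(m)=(1+m^2)\,\operatorname{Var}(z\mid z>m)\,\frac{\mathbb E\max(z,m)}{\mathbb E[z\mid z>m]}.\tag{1}$$

### 3.2 Standard facts

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_q$ for the $L^q$ norm over the input. We use four facts.

- **(F1)** A function $f$ of a standard Gaussian vector satisfies $\operatorname{Var}f\le\mathbb E|\nabla f|^2$. If it is $L$-Lipschitz, then $\Pr(|f-\mathbb Ef|>t)\le2e^{-t^2/2L^2}$.
- **(F2)** Under Haar measure on $SO(n)$, a function that is $L$-Lipschitz in Frobenius norm satisfies $\Pr(|f-\mathbb Ef|>t)\le2e^{-cnt^2/L^2}$, with $c$ universal (Meckes, 2019).
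- **(F3)** Entrywise products satisfy $\|A\circ B\|\le\|A\|\|B\|$. The norm of a symmetric matrix is at most its largest absolute row sum.
- **(F4)** The hazard function $\Lambda=\varphi/a$ satisfies $0<\Lambda'<1$ and $\Lambda''>0$ on $\mathbb R$ (Sampford, 1953).

## 4 METHODOLOGY

### 4.1 A ReLU layer tracking a drifting teacher

**Teacher and drift.** Inputs $\xi_t\sim\mathcal N(0,I_d)$ are independent. The teacher has a fixed number of units,
$$\tau_t(\xi)=\sum_jc_j\big(\beta\,B_{j,t}\cdot\xi+\beta'\,|B_{j,t}\cdot\xi|\big),\qquad\sum_jc_j=0,\quad\sum_jc_j^2=1,\quad\beta\ne0 .$$
A ReLU teacher has $\beta=\beta'=1/2$. The unit vectors $B_j$ walk independently. Each step turns $B_j$ toward a uniformly random orthogonal direction, with $B_{j,t+1}\cdot B_{j,t}=1-\delta_j/d$ and $\delta_j>0$. The effective speed $\delta$ and the limiting target variance $\sigma_0^2$ are given by
$$1/\delta=\sum_jc_j^2/\delta_j,\qquad\sigma_0^2=\beta^2+\beta'^2(1-2/\pi).$$

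**Layer and update rule.** The layer outputs $v\cdot h(\xi)$, where $h_k=(w_k\cdot\xi-\theta_k)_+$ for $k\le K$, and $K/d\to\kappa\in(0,\infty)$. With $e=\tau_t(\xi_t)-v\cdot h(\xi_t)$ and $\mathbb 1_k=\mathbb 1\{h_k>0\}$, one step is
$$v_k\leftarrow v_k+\gamma\,e\,h_k,\qquad w_k\leftarrow w_k+\gamma_h\,e\,v_k\mathbb 1_k\,\xi_t,\qquad\theta_k\leftarrow\theta_k-\gamma_h\,e\,v_k\mathbb 1_k.\tag{2}$$

**Rate conventions.** We let $\gamma_h\to0$ in either of two ways, and call both *admissible*.

- *One learning rate:* $\gamma=\gamma_h$. We then put $\eta=0$.
- *Fast output layer:* $\gamma=\eta/d$ with $0<\eta\kappa<2$. The layer then follows a nonvanishing part of the moving target.

**Initialization.** Thresholds and output weights start at zero. The $K\times d$ weight matrix $W_0$ has a law invariant under left multiplication by $O(K)$, and its norm is bounded with probability tending to one. The spectral distribution of $W_0W_0^\top$ converges in probability to a fixed law $\mu_0$ of mean one.

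Put $\bar\kappa=\max(1,\kappa)$. In the two standard cases $\mu_0$ has mass $1/\bar\kappa$ on an interval $[y_-,y_+]$ and the rest at zero. *Gaussian* initialization has independent $\mathcal N(0,1/d)$ entries and $y_\pm=(1\pm\sqrt\kappa)^2$. *Orthogonal* initialization is $\sqrt{\bar\kappa}$ times a Haar semi-orthogonal matrix and has $y_\pm=\bar\kappa$.

### 4.2 Problem formulation

**Definition 1 (margin, correlation time, load).** Unit $k$ has length $r_k=|w_k|$, margin $m_k=\theta_k/r_k$ and activity $a(m_k)$. It *enters dormancy* when $m_k$ first reaches a cutoff $m_\star>0$. Let $\tau^{\rm lin}$ be the linear part of the target. With the walks stationary, the *correlation time* and the *load* are
$$N=\sum_{i\in\mathbb Z}\frac{\mathbb E\,\tau_0^{\rm lin}(\xi)\tau_i^{\rm lin}(\xi)}{\mathbb E\,\tau_0(\xi)^2}\sim\frac{2\beta^2d}{\sigma_0^2\,\delta},\qquad\ell=\lim\frac KN=\frac{\kappa\delta\sigma_0^2}{2\beta^2}.$$

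For a ReLU teacher, $\ell=(1-1/\pi)\kappa\delta$. The source paper uses $m_\star=2$. Our critical width refers to passing every cutoff, and Corollary 6 treats a given one. Time is measured as $s=\gamma\gamma_ht$, and a dot denotes $d/ds$.

### 4.3 The layer equations and why width empties a layer

The order parameters are a margin $m$, a length $r$, and the spectral distribution $\mu$ of $WW^\top/r^2$. For an eigenvalue $y\ge0$ put
$$\lambda(y)=a^2y+V,\qquad R(y)=\sum_j\frac{\beta^2c_j^2}{\delta_j+\eta r^2\lambda(y)},\qquad\chi(y)=\frac{a^2R(y)}{\lambda(y)},$$
and define
$$X=\int y\chi\,d\mu,\qquad\Omega=\eta\kappa r^2a^2\int yR\,d\mu,\qquad2T=\frac{\sigma_0^2-\Omega}{1-\eta\kappa r^2S/2}.$$
The *layer equations*, started from $(m,r,\mu)=(0,1,\mu_0)$, are
$$\dot m=\varphi(m)\,\big[T-X\omega(m)\big],\tag{3}$$
$$\frac d{ds}\big[r^2(1+m^2)\big]=-2Tr^2S,\tag{4}$$
$$\dot y=2Vy\,\big[\chi(y)-X\big],\tag{5}$$
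where (5) transports the measure $\mu$.

**Theorem 2 (every unit follows the layer equations).** *Equations (3)–(5) have a unique solution for all $s\ge0$. For either admissible convention and all $s_{\max},\epsilon>0$, the iterates of (2) satisfy*
$$\lim_{d\to\infty}\limsup_{\gamma_h\to0}\ \Pr\Big(\max_{t\le s_{\max}/\gamma\gamma_h}\ \max_{k\le K}\ \big(|m_k(t)-m(\gamma\gamma_ht)|+|r_k(t)-r(\gamma\gamma_ht)|\big)>\epsilon\Big)=0 .$$

The proof also identifies the coefficients. When the output layer is stationary for the current hidden layer, $2T$ is the mean squared error and $\Omega$ is the mean product of output and target. Each output weight has mean square $\gamma(T+X)$, of which $\gamma T$ comes from sampling noise and $\gamma X$ from following the target.

Equation (3) compares these two parts. In a wide layer at $\eta=0$ we have $T=\sigma_0^2/2$ and $X\approx\beta^2/(\kappa\delta)$, so $X/T\approx N/K$. Whether the second part can stop the margin depends on the range of $\omega$.

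**Lemma 3 (the restoring profile).** *For $m\ge0$ we have $0<\omega(m)<1$, and $\omega(m)\to1$ as $m\to\infty$. For $m<0$ we have $\omega(m)>\omega(0)=1/2-1/\pi$.*

### 4.4 Where the layer goes dormant

**Theorem 4 (critical width).**

*(a) If $\ell\ge1$, then $m(s)$ increases to $\infty$, for every $\kappa$, every admissible $\eta$ and every initialization of Section 4.1. The activity and $\Omega$ tend to zero, and the error $2T$ tends to $\sigma_0^2$, the error of the zero predictor.*

*(b) Fix $\ell<1$, the teacher coefficients and the ratios $\delta_j/\delta$. For all sufficiently large $\kappa$, for Gaussian or orthogonal initialization and every admissible $\eta$, the activity satisfies $a(m(s))>\kappa^{-2/3}$ for all $s\ge0$.*

Above the critical width, a smaller learning rate only postpones dormancy. Slowing the drift lowers the load and can prevent it.

To describe the diagram at every $\kappa$, put
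$$\Psi(m)=\omega(m)\,\frac{\kappa a^2}{\bar\kappa a^2+V},\qquad\ell_c(\kappa)=\max_{m\ge0}\Psi(m)<1 .$$

**Theorem 5 (phase diagram).** *With one learning rate and orthogonal initialization,*
$$\dot m=\tfrac12\sigma_0^2\,\varphi(m)\,\big[1-\Psi(m)/\ell\big],\tag{6}$$
*and exactly one of the following holds.*

1. *Linear phase: $\ell<\Psi(0)$, and $m\to-\infty$.*
2. *Active phase: $\Psi(0)\le\ell\le\ell_c(\kappa)$, and $m$ tends to the smallest nonnegative root of $\Psi=\ell$.*
3. *Dormant phase: $\ell>\ell_c(\kappa)$, and $m\to\infty$.*

*The third conclusion holds for every admissible $\eta$ and every initialization. As $\kappa\to\infty$, the two boundaries tend to $1/2-1/\pi$ and $1$.*

### 4.5 How long entry takes, and what a fixed scale changes

**Corollary 6 (entry time).** *Take one learning rate and orthogonal initialization. If $\ell>\max_{[0,m_\star]}\Psi$, the entry steps $t_k$ satisfy*
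$$\gamma^2t_k\longrightarrow\frac2{\sigma_0^2}\int_0^{m_\star}\frac{dm}{\varphi(m)\,[1-\Psi(m)/\ell]}\tag{7}$$
*in probability and uniformly in $k$, in the limit of Theorem 2. If $\ell<\max_{[0,m_\star]}\Psi$, then for each $s_{\max}$ the probability that any unit enters by step $s_{\max}/\gamma^2$ tends to zero.*

By (4), the parameters of a unit shrink in every phase. Holding their scale fixed does not prevent dormancy, and it turns the critical width into a threshold for tracking itself.

**Proposition 7 (fixed scale).** *Rescale each $(w_k,\theta_k)$ to its initial length after every step. Theorem 2 then holds with (4) replaced by $r^2(1+m^2)=1$, and Theorems 4 and 5 are unchanged. Let $\eta>0$. If $\ell\ge1$, then $\Omega\to0$. In the setting of Theorem 4(b) with $\ell>1/2-1/\pi$, we have $\inf_s\Omega>0$.*

## 5 COMPARISON WITH REPORTED EXPERIMENTS

We ran no simulations. The layer of the source paper has $d=32$, $K=128$, finite steps and an uncentred teacher, so it lies outside our hypotheses. This section is only a consistency check.

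Its cell with $\delta=0.6$ and step $0.03$ has load $1.64$, which is in the dormant phase. Its dormant units shrink, as (4) requires of a rising margin. Dropping $X\omega$ from (3) gives entry at $m_\star=2$ after $23.7/(2T\gamma^2)$ steps. The reported losses under drift, $0.11$ to $0.16$, turn this into $0.8$ to $1.2\times10^5$ steps. The reported median is $1.2\times10^5$, which the isolated-unit theory underestimates by a factor of $4.5$.

## 6 CONCLUSION

A trained layer under drift goes dormant when it has more units than the correlation time of its target, and for wide layers this constant is sharp. Much smaller loads make the units linear instead.

The results have three restrictions. The teacher is centred. The hidden step tends to zero before the dimension grows. Finally, Theorem 2 holds on each fixed interval of $s$, and the long-time statements concern its limit. At times $s$ that grow with $d$, small differences between units may be amplified. Whether a subpopulation of order $N$ then survives remains open.

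## A PROOFS

Appendices A.1 and A.2 analyze the layer equations. Appendices A.3 to A.5 derive them from the algorithm, and Appendix A.6 treats the fixed scale.

### A.1 The restoring profile

Put $g=\Lambda-m$ and $\nu=\operatorname{Var}(z\mid z>m)=1-\Lambda g$. Then $\Lambda'=\Lambda g$, $g'=-\nu$ and $\nu'=-\Lambda(g^2-\nu)$. By (F4), $0<\nu<g^2$, and both $g$ and $\nu$ decrease. Also $\mathbb E\max(z,m)=\varphi+m(1-a)=M(-m)$.

From $a'=-\varphi$, $M'=-a$ and $S'=-2M$ we obtain
$$\frac{V'}2=a\varphi-M(1-a),\qquad V-\frac{mV'}2=a-a^2-\varphi^2,\qquad\frac{V'}2+\frac{\varphi V}a=\frac{\varphi\,\omega}{1+m^2}.\tag{8}$$
In the last identity, both sides equal $\varphi\,(1-\Lambda^2+m\Lambda)\big(a+m(1-a)/\Lambda\big)$. Since $\omega>0$ by (1), this identity shows that $V/a^2$ increases. The Gaussian tail series gives $\nu\sim m^{-2}$ and $V\sim2\varphi/m^3$ as $m\to\infty$. Hence $\omega\to1$ and $V/a^2\to\infty$.

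**Proof of Lemma 3.** Let $m\ge0$. From $g(g+m)<1$ we get $g<2/(m+\sqrt{m^2+4})\le(1+m^2)^{-1/2}$, so $(1+m^2)\nu<1$. Also $\mathbb E\max(z,m)=a\Lambda+(1-a)m<\Lambda$. Thus $\omega<1$. At zero, $\omega=(1-2/\pi)/2$.

It remains to show that $\omega$ decreases on the negative axis. For $x>0$,
$$(\log\omega)'(-x)=k(x)-\frac{2x}{1+x^2}-g(-x)\Big(\frac1{\nu(-x)}-1\Big),\qquad k(x)=\frac1{g(x)}-x .$$
Integration by parts shows that $k_n=\mathbb E(z-x)_+^n/\mathbb E(z-x)_+^{n-1}$ satisfies $k_n=n/(x+k_{n+1})$, and $k=k_2$. Hence $k_4<4/x$ and $k_3>3x/(x^2+4)$. For $x\ge\sqrt2$ this gives $k_3>1/x$ and $k<2x/(1+x^2)$, so the derivative is negative.

For $x\le\sqrt2$, note that $k'=\nu/g^2-1<0$, so $k\le\sqrt{\pi/2}<1.254$. Monotonicity of $g$ and $\nu$ bounds the two subtracted terms by endpoint values:

| $x$ in | $g(-x)\ge$ | $\nu(-x)\le$ | $2x/(1+x^2)\ge$ | subtracted terms $\ge$ |
|---|---|---|---|---|
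| $[0,0.1]$ | 0.797 | 0.386 | 0 | 1.26 |
| $[0.1,0.3]$ | 0.835 | 0.434 | 0.198 | 1.28 |
| $[0.3,0.7]$ | 0.917 | 0.542 | 0.550 | 1.32 |
| $[0.7,\sqrt2]$ | 1.111 | 0.750 | 0.939 | 1.30 |

The derivative is again negative. ∎

### A.2 The phases of the layer equations

Equation (5) gives $\frac d{ds}\int y\,d\mu=2VX(1-\int y\,d\mu)$, so $\mu$ keeps mean one. Since $W_0$ has rank at most $d$, the mass of $\mu$ away from zero is at most $1/\bar\kappa$. Jensen's inequality then gives
$$\bar w:=\kappa\int\frac{a^2y}{a^2y+V}\,d\mu\ \le\ \frac{\kappa a^2}{\bar\kappa a^2+V}<1.\tag{9}$$

Put $x=\eta r^2\lambda(y)$ and $\zeta(y)=\sum_jc_j^2x/(\delta_j+x)\in[0,1)$. Put also $\bar\zeta=\kappa\int(a^2y/\lambda)\,\zeta\,d\mu\le\bar w$, so that $\Omega=\beta^2\bar\zeta$. The sequences $1/\delta_j$ and $\delta_j/(\delta_j+x)$ are oppositely ordered, so Chebyshev's sum inequality gives $R\le\beta^2(1-\zeta)/\delta$. As long as $\eta\kappa r^2S<2$, it follows that
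$$X\le\frac{\beta^2(\bar w-\bar\zeta)}{\kappa\delta},\qquad2T\ge\sigma_0^2(1-\bar\zeta)\ge\sigma_0^2(1-\bar w)>0.\tag{10}$$

**Existence.** Regard (3)–(5) as an equation for $m$, $\log r$ and the continuous function $y_0\mapsto\log(y_s/y_0)$ on a compact interval. Its right side is locally Lipschitz. By (4) and (10), $r^2S\le r^2(1+m^2)\le1$, so the denominator of $T$ is at least $1-\eta\kappa/2$. The quantities $T$, $X$, $V\chi$ and $\varphi\omega$ are bounded, so the solution exists for all time.

**Lemma A.1 (comparison).** *Along every solution, $X\omega/T\le\Psi(m)/\ell$. For Gaussian or orthogonal initialization, $X\omega/T\ge\Psi^-(m)/\ell$, where*
$$\Psi^-=\omega\,\frac\kappa{\bar\kappa}\,\frac{a^2y_-}{a^2y_-+V}\;\frac{1-\eta\kappa S/(2(1+m^2))}{1+\eta(a^2y_++V)/\min_j\delta_j}.$$

*Proof.* By (10), $X/T\le(\bar w-\bar\zeta)/(\ell(1-\bar\zeta))\le\bar w/\ell$, and (9) gives the first claim.

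The function $\chi$ decreases in $y$, and $X$ is its average under the probability measure $y\,d\mu$. Thus (5) cannot lower the bottom of the positive spectrum or raise its top, and the positive spectrum stays in $[y_-,y_+]$. On this interval
$$R\ge\frac{\beta^2/\delta}{1+\eta(a^2y_++V)/\min_j\delta_j}.$$
Combine this with $2T\le\sigma_0^2/(1-\eta\kappa r^2S/2)$ and $r^2\le1/(1+m^2)$. ∎

**Proof of Theorem 4.** We have $\Psi<\omega<1$ on $[0,\infty)$ and $\Psi\to0$ at infinity. So the maximum $\ell_c$ is attained and is below one.

Suppose $\ell>\ell_c$, which includes $\ell\ge1$. Lemma A.1 gives $\dot m\ge T\varphi(m)(1-\ell_c/\ell)$ for $m\ge0$. By (9) and (10), $T$ is bounded below on bounded sets of margins. Hence $m$ increases to infinity. Then $\Omega\le\beta^2\bar w\to0$ and $S\to0$, so $2T\to\sigma_0^2$. This proves (a).

For (b), choose $\bar m$ with $a(\bar m)=\kappa^{-2/3}$ and let $\kappa\to\infty$. Then $\omega(\bar m)\to1$, and $V\le S\le a$ at $\bar m$. Moreover $y_\pm\sim\kappa$, $\eta<2/\kappa$, and $\min_j\delta_j$ is a fixed multiple of $1/\kappa$. Therefore
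$$\frac V{a^2y_-},\qquad\eta\kappa S,\qquad\frac{\eta(a^2y_++V)}{\min_j\delta_j}$$
are all $O(\kappa^{-1/3})$, uniformly in $\eta$. So $\Psi^-(\bar m)>\ell$ for large $\kappa$. This makes $\dot m<0$ at $m=\bar m$, and the solution never reaches $\bar m$. ∎

**Proof of Theorem 5.** Here $\Psi^-=\Psi$ and $T=\sigma_0^2/2$, which gives (6). Lemma 3 and the monotonicity of $V/a^2$ give $\Psi(m)>\Psi(0)$ for $m<0$. The three cases now follow from the sign of the right side of (6). The general form of the third was proved above. Finally, $\Psi$ increases to $\omega$ pointwise as $\kappa\to\infty$, so Lemma 3 gives the limits of the boundaries. ∎

### A.3 A reference trajectory in finite dimension

Fix $s_{\max}$. In Appendices A.3 and A.4, constants depend on $s_{\max}$ and the model parameters but not on $d$. For $\Theta=(W,\theta)$ put $\|\Theta\|=\|W\|+\max_k|\theta_k|$. Let $\mathbf n=(1,\dots,1)/\sqrt K$ and $\Pi=\mathbf n\mathbf n^\top$. Along the solution of (3)–(5) define
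$$J=\int yR\,d\mu,\qquad L=\int y^2\chi\,d\mu,\qquad R_\infty=\lim_{y\to\infty}R(y),$$
$$\alpha=-Ta+X\Big(\frac{m\varphi\omega}{1+m^2}-V\Big),\qquad b=\alpha+a^2R_\infty-\varphi^2(L-X).$$
From $a^2R=\chi\lambda$ we have $a^2(J-L)=VX$. Equations (3) and (4) give $\dot r/r=\alpha+VX$.

Define $\Theta^*=(W_c+W_1,\theta^*)$, with $\theta_k^*=rm$, $W_c(0)=(I-\Pi)W_0$ and $W_1(0)=\Pi W_0$, by
$$\dot W_c=\big(V\chi(Q)+\alpha\big)W_c,\qquad\dot W_1=bW_1,\qquad\dot\theta_k^*=r\Big(TM-\frac{X\varphi\omega}{1+m^2}\Big),\tag{11}$$
where $Q=W_cW_c^\top/r^2$. The last equation follows from (3) and (4). The matrix $Q(s)$ is the flow of (5) applied to the eigenvalues of $Q(0)$. It annihilates $\mathbf n$, and its spectral distribution tends to $\mu_s$. Put $\Sigma_c=Q\chi(Q)$, and write $A_{\rm off}$ for $A$ with its diagonal removed.

**Lemma A.2 (generic position).** *There is a sequence $\epsilon_d\to0$ such that, with probability tending to one, the following hold for all $s\le s_{\max}$.*

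*(i) The matrices $Q$, $\Sigma_c$, $Q\Sigma_c$, $QR(Q)$ differ entrywise by at most $\epsilon_d$ from $I$, $XI$, $LI$, $JI$.*

*(ii) The matrices $(\Sigma_c\circ Q)_{\rm off}$ and $(Q\circ Q)_{\rm off}$ are within $\epsilon_d$ in norm of $(L-X)\Pi$ and $(\int y^2d\mu-1)\Pi$.*

*Proof.* We may replace $W_0$ by $OW_0$, where $O$ is an independent Haar rotation fixing $\mathbf n$, and condition on the original matrix. Each matrix $A$ in (i) is then a bounded deterministic matrix conjugated by $O$, and $\mathbb EA=\frac{\operatorname{tr}A}{K-1}(I-\Pi)$. Its entries are Lipschitz in $O$. By (F2) they all lie within $K^{-1/3}/2$ of their means, except with probability $CK^2e^{-cK^{1/3}}$. This gives (i).

For $A\in\{Q,\Sigma_c\}$, clip the off-diagonal entries of $A$ and $Q$ to $[-K^{-1/3},K^{-1/3}]$. Let $E$ be their entrywise product, with zero diagonal. It is $CK^{-1/3}$-Lipschitz in $O$ in Frobenius norm. Apply (F2) to $u^\top Eu$ for $u$ in a $1/4$-net of the sphere with $9^K$ points. This gives $\|E-\mathbb EE\|\le C'K^{-1/3}$, except with probability $e^{-K}$.

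The law of $E$ is invariant under even permutations, so $\mathbb EE$ is a multiple of $\Pi-I/K$. On the event of the first paragraph, $E=(A\circ Q)_{\rm off}$. The identity $\mathbf n^\top E\mathbf n=(\operatorname{tr}AQ-\sum_kA_{kk}Q_{kk})/K$ then identifies the multiple up to $o(1)$.

All these matrices are Lipschitz in $s$ in operator norm. A union bound on a grid of mesh $1/K$, together with (F3), gives uniformity in $s$. ∎

We enlarge $\epsilon_d$ so that it dominates $K^{-1/3}$, $|K/d-\kappa|$ and $|\mathbb E\tau^2-\sigma_0^2|$.

### A.4 The mean force on the hidden layer

Call the process $(v_t,B_t)$ with $\Theta$ held fixed the *frozen chain*.

**Proposition A.3 (mean force).** *There are $\epsilon_0,c>0$ such that the following holds on the event of Lemma A.2, for large $d$. Let $\gamma=\eta/d$, or $\gamma\le d^{-3}$ if $\eta=0$. Suppose $\epsilon:=\|\Theta-\Theta^*(s)\|+\epsilon_d\le\epsilon_0$. Then*
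$$\mathbb E\,|(I-\gamma hh^\top)u|^q\le(1-c\gamma)|u|^q\qquad(u\in\mathbb R^K,\ q=2,8),\tag{12}$$
*and the frozen chain has a stationary law with finite second moments. Under that law, the force $F_k(\Theta)=\gamma^{-1}\mathbb E[e\,v_k\mathbb 1_k\,(\xi,-1)]$ satisfies*
$$\|F(\Theta)-\dot\Theta^*(s)\|=O(\epsilon).$$

*Proof.* For matrices, $O(\cdot)$ refers to the operator norm. A subscript $k$ on $a$ or $\varphi$ means evaluation at $m_k$.

**Step 1: the Gram matrix.** Lemma A.2 gives $r_k=r+O(\epsilon)$ and $m_k=m+O(\epsilon)$. The cosines $\rho_{kl}=w_k\cdot w_l/(r_kr_l)$ form the matrix
$$\rho=Q+Z+O(\epsilon),\qquad Z=\mathbf nx^\top+x\mathbf n^\top,\quad|x|=O(1),$$
where $Z$ collects the terms containing $W_1$. In particular, $\rho_{kl}=O(\epsilon)$ for $k\ne l$, and $\sum_l\rho_{kl}^2=O(1)$.

The matrix $Z$ has bounded Frobenius norm, so its entrywise product with a matrix of $O(\epsilon)$ entries is $O(\epsilon)$. With (F3), this shows that Lemma A.2(ii) holds with $\rho$ in place of each factor $Q$, up to $O(\epsilon)$.

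Put $p=\mathbb Eh$ and $G=\mathbb Ehh^\top$. The first normalized Hermite coefficients of $(z-m)_+$ are $M,a,\varphi/\sqrt2$, and those of $\mathbb 1\{z>m\}$ are $a,\varphi$. For $k\ne l$, Mehler's formula and, for the last line, a Taylor expansion give
$$\begin{aligned}G_{kl}&=p_kp_l+r_kr_l\big(a_ka_l\rho_{kl}+\tfrac12\varphi_k\varphi_l\rho_{kl}^2\big)+O(|\rho_{kl}|^3),\\\mathbb E\,h_l\mathbb 1_k&=p_la_k+r_la_l\varphi_k\rho_{kl}+O(\rho_{kl}^2),\\\mathbb E\,\mathbb 1_l\mathbb 1_k&=a_la_k+\varphi_l\varphi_k\rho_{kl}+O(\rho_{kl}^2),\\\mathbb E[h_l\mid w_k\cdot\xi=\theta_k]&=p_l+r_la_lm_k\rho_{kl}+O(\rho_{kl}^2).\end{aligned}\tag{13}$$
On the diagonal, $G_{kk}=p_k^2+r_k^2(a_k^2+V(m_k))$. The cubic remainder has absolute row sums $O(\epsilon)$. Also $|p|^2\asymp K$ and $\hat p:=p/|p|=\mathbf n+O(\epsilon)$. Hence, with a new bounded vector $x$,
$$G=pp^\top+G_0+\hat px^\top+x\hat p^\top+O(\epsilon),\qquad G_0=r^2\lambda(Q)\succeq r^2VI.\tag{14}$$
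For small $\epsilon_0$ it follows that $c(I+pp^\top)\preceq G\preceq CI+pp^\top$.

Call a symmetric matrix *negligible* if it lies between $\pm C\epsilon G$. Symmetric $O(\epsilon)$ matrices are negligible. So is $\hat px^\top+x\hat p^\top$ for bounded $x$, because $|\hat p\cdot u|\le CK^{-1/2}|p\cdot u|$.

**Step 2: contraction.** For $|u|=1$,
$$|(I-\gamma hh^\top)u|^2=1-\gamma(u\cdot h)^2(2-\gamma|h|^2).$$
The function $|h|$ is $\|W\|$-Lipschitz, and $\gamma\mathbb E|h|^2\le\eta\kappa+O(\epsilon)$ is bounded away from $2$. By (F1), $\gamma|h|^2\le2-c$ outside an event of probability $e^{-c'd}$. Outside that event, the first and fourth powers of the display are at most $1-c\gamma(u\cdot h)^2$. On it they are at most $1+C\gamma(1+|h|)^{16}$. Since $G\succeq cI$, this proves (12) for large $d$.

Iterating $v\mapsto(I-\gamma hh^\top)v+\gamma\tau h$ from the infinite past now converges in $L^2$, and gives the stationary law.

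**Step 3: response to the target.** Put $Y(\xi)=\gamma^{-1}\mathbb E[v_t\tau_t(\xi)]$ for fixed $\xi$, and $C_i(\xi',\xi)=\mathbb E\,\tau_0(\xi')\tau_i(\xi)$. Averaging the recursion over inputs, given the teacher path, yields
$$Y(\xi)=\sum_{i\ge1}(I-\gamma G)^{i-1}\,\mathbb E_{\xi'}\big[h(\xi')C_i(\xi',\xi)\big].$$
Let $q_j=1-\delta_j/d$. Independence, the condition $\sum c_j=0$ and the symmetry $B\mapsto-B$ give
$$C_i=\sum_jc_j^2\Big[\frac{\beta^2q_j^i}d\,\xi'\cdot\xi+\beta'^2\operatorname{Cov}\big(|B_{j,0}\cdot\xi'|,|B_{j,i}\cdot\xi|\big)\Big].$$

By the Funk–Hecke formula, the nonzero eigenvalues of the covariance term belong to the functions $|\xi|$ times a spherical harmonic of even degree $n\ge2$. Each has multiplicity at least $d^2/2$, and the trace at $i=0$ is at most one. One step of the walk multiplies degree $n$ by the Gegenbauer value
$$\mathbb E\Big(q_j+\mathrm i\sqrt{1-q_j^2}\;\varsigma\Big)^n,$$
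where $\varsigma$ is a coordinate of a uniform point on $S^{d-2}$. For $n\ge2$ and large $d$, its modulus is at most $q_j^2+(1-q_j^2)/(d-1)\le q_j$. The covariance term therefore has operator norm at most $2q_j^i/d^2$.

Since $\|I-\gamma G\|\le1$ and $\|h\|_2=O(\sqrt d)$, summing over $i$ gives $Y(\xi)=Y_1\xi+Y_2(\xi)$, with
$$Y_1=\beta^2\sum_jc_j^2q_j(\delta_j+q_jd\gamma G)^{-1}U,\qquad U=\mathbb Eh\xi^\top=\operatorname{diag}(a_k)W,\qquad\|Y_2\|_2=O(d^{-1/2}).$$
The function $Y_2$ is positively homogeneous of degree one. We claim that
$$Y_1=aR(Q)W_c+aR_\infty W_1+O(\epsilon).\tag{15}$$
If $\eta=0$, then $d\gamma\|G\|=O(1/d)$ and the claim is immediate.

If $\eta>0$, put $A=\delta_j+q_j\eta G$ and $A_0=\delta_j+q_j\eta G_0$. From $G\succeq pp^\top$ we get $A^{-1}\hat p=O(K^{-1/2})$, and hence $A^{-1}W_1=O(\epsilon)$. Let $\hat P=I-\hat p\hat p^\top$. Since $\mathbf n^\top A_0^{-1}W_c=0$, we have $\hat PA_0^{-1}W_c=A_0^{-1}W_c+O(\epsilon)$. By (14),
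$$A\hat PA_0^{-1}W_c=W_c+\hat px'^\top+O(\epsilon)$$
with $x'$ bounded. Applying $A^{-1}$ gives $A^{-1}W_c=A_0^{-1}W_c+O(\epsilon)$, which proves (15).

**Step 4: covariance of the output weights.** Put $\Sigma=\gamma^{-1}\mathbb Evv^\top$ and $\sigma^2(\xi)=\mathbb E[e^2\mid\xi]$. Stationarity of $vv^\top$ and expansion of $e^2$ give the exact equations
$$G\Sigma+\Sigma G=\mathbb E[Yh^\top+hY^\top]+\mathbb E[\sigma^2hh^\top],\tag{16}$$
$$\sigma^2(\xi)=\mathbb E[\tau(\xi)^2\mid\xi]-2\gamma\,h\cdot Y+\gamma\,h^\top\Sigma h.\tag{17}$$

By (15), the first term on the right of (16) is $2r^2a^2QR(Q)=2G_0\Sigma_c$ plus a negligible matrix. Here $Y_2$ is handled by the bound $|\mathbb E(u\cdot Y_2)(u\cdot h)|\le\|Y_2\|_2|u|(u^\top Gu)^{1/2}$. Put $\tilde\Sigma=\hat P\Sigma_c\hat P=\Sigma_c+O(\epsilon)$. By (14), $G\tilde\Sigma+\tilde\Sigma G$ is also $2G_0\Sigma_c$ plus a negligible matrix.

Write $\sigma^2=\bar\sigma^2+D$ with $\mathbb ED=0$, and set
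$$\Delta=\Sigma-\tfrac12\bar\sigma^2I-\tilde\Sigma,\qquad\epsilon'=\epsilon+\|D\|_2 .$$
The function $u\cdot h$ has mean $u\cdot p$ and is $C|u|$-Lipschitz. So (F1) gives
$$|\mathbb ED(u\cdot h)^2|\le\|D\|_2\|u\cdot h\|_4^2\le C\|D\|_2\,u^\top Gu.$$
Hence $E:=G\Delta+\Delta G$ lies between $\pm C\epsilon'G$. The formula $\Delta=\int_0^\infty e^{-tG}Ee^{-tG}dt$ then gives $\|\Delta\|=O(\epsilon')$.

We also need a bound on $\Delta p$. For a unit vector $u\perp p$,
$$|u^\top Ep|\le C\epsilon'(u^\top Gu)^{1/2}(p^\top Gp)^{1/2}\le C\epsilon'|p|^2.$$
Because $G-pp^\top$ is bounded, $u^\top Ep=|p|^2u^\top\Delta p+O(\epsilon'|p|)$. So $|\hat P\Delta p|=O(\epsilon')$. The rest of $\Delta p$ is $(\hat p^\top\Delta\hat p)\,p$. Every entry of $\Delta p$ is therefore $O(\epsilon')$.

**Step 5: the error.** The first term of (17) is a bounded multiple of $|\xi|^2/d$. We have $|h|\le C(\sqrt d+|\xi|)$. By (F1), the standard deviations of $\gamma h\cdot Y_1\xi$ and $\gamma h^\top\Sigma h$ are $O(d^{-1/2})$ and $O(\|\Sigma\|d^{-1/2})$. By homogeneity and the independence of $|\xi|$ and $\xi/|\xi|$, we have $\|\gamma h\cdot Y_2\|_2=O(1/d)$.

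Thus $\|D\|_2\le Cd^{-1/2}(1+\|\Sigma\|)$. Step 4 gives $\|\Sigma\|\le C(1+\bar\sigma^2+\|D\|_2)$, so for large $d$
$$\|D\|_2\le Cd^{-1/2}(1+\bar\sigma^2).$$
Take the mean of (17), and eliminate $\operatorname{tr}\Sigma G$ using the trace of (16):
$$\bar\sigma^2=\mathbb E\tau^2-\gamma\,\mathbb E\,h\cdot Y+\tfrac\gamma2\,\mathbb E\,\sigma^2|h|^2 .$$
By (15), $\gamma\mathbb E\,h\cdot Y=\gamma\operatorname{tr}(Y_1U^\top)+O(1/d)=\Omega+O(\epsilon)$. The last term is $\bar\sigma^2(\eta\kappa r^2S/2+O(\epsilon))+O(\|D\|_2)$. Since $\eta\kappa r^2S/2\le\eta\kappa/2<1$, we conclude that $\bar\sigma^2=2T+O(\epsilon)$ and $\epsilon'=O(\epsilon)$. With $\Gamma=\Sigma-TI$, we have shown that
$$\Gamma=\Sigma_c+O(\epsilon),\qquad\max_k|(\Gamma p)_k|=O(\epsilon).\tag{18}$$

**Step 6: the force.** By definition,
$$F_k=\mathbb E\big[(Y_k-Th_k-(\Gamma h)_k)\,\mathbb 1_k\,(\xi,-1)\big].$$
By Bessel's inequality, $Y_2$ contributes Frobenius norm at most $\|Y_2\|_2=O(\epsilon)$. Gaussian integration by parts gives
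$$\mathbb E\,\xi\mathbb 1_k=\frac{\varphi_kw_k}{r_k},\qquad\mathbb E\,\xi\xi^\top\mathbb 1_k=a_kI+\frac{m_k\varphi_k\,w_kw_k^\top}{r_k^2},$$
$$\mathbb E\,h_l\mathbb 1_k\xi=\mathbb E[\mathbb 1_k\mathbb 1_l]\,w_l+\frac{\varphi_k}{r_k}\,\mathbb E[h_l\mid w_k\cdot\xi=\theta_k]\,w_k .$$
The conditional expectation vanishes for $l=k$.

By Lemma A.2, (15) and (18), the following hold up to $O(\epsilon)$, uniformly in $k$:
$$(Y_1W^\top)_{kk}=ar^2J,\qquad\Gamma_{kk}=X,\qquad\sum_{l\ne k}\Gamma_{kl}\rho_{kl}=L-X,\qquad\sum_{l\ne k}\Gamma_{kl}p_l=-XrM .$$
Moreover, $\sum_l|\Gamma_{kl}\rho_{kl}|=O(1)$ and $\sum_{l\ne k}|\Gamma_{kl}|\rho_{kl}^2=O(\epsilon)$. We may therefore drop the remainders in (13) and replace the coefficients of $\rho_{kl}$ by their common values.

Up to $O(\epsilon)$, the threshold component of $F_k$ is
$$r\big[-a\varphi J+TM+XM(1-a)+a\varphi(L-X)\big]=r\Big[TM-X\Big(\frac{V'}2+\frac{\varphi V}a\Big)\Big].$$
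By (8) this equals $\dot\theta_k^*$.

For the weights, (13) and Step 1 give
$$\Gamma\circ(\mathbb E\,\mathbb 1_k\mathbb 1_l)_{kl}=a^2\Sigma_c+X(a-a^2)I+\varphi^2(L-X)\Pi+O(\epsilon).$$
Up to $O(\epsilon)$, the weight component of $F$ is therefore
$$aY_1-a^2\Sigma_cW-\varphi^2(L-X)\Pi W+\big[m\varphi aJ-Ta-X(a-a^2)+\varphi XM-m\varphi a(L-X)\big]W .$$
The bracket equals $-Ta+X(m\varphi V/a+\varphi^2-a+a^2)$, which is $\alpha$ by (8). Also $a^2R(y)-a^2y\chi(y)=V\chi(y)$. By (15), the whole expression is $(V\chi(Q)+\alpha)W_c+bW_1+O(\epsilon)$, as in (11). ∎

### A.5 Averaging the stochastic updates

Fix a large $d$ and a matrix $W_0$ as in Proposition A.3. Let $\mathcal T$ be the compact set of all $\Theta$ covered by that proposition for some $s\le s_{\max}$. Let $t_1$ be the smaller of $n=\lfloor s_{\max}/\gamma\gamma_h\rfloor$ and the exit time of $\Theta_t$ from $\mathcal T$.

**Lemma A.4 (averaging).** *As $\gamma_h\to0$,*
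$$\max_{t\le t_1}\Big\|\Theta_t-\Theta_0-\gamma\gamma_h\sum_{i<t}F(\Theta_i)\Big\|\to0\quad\text{in probability.}$$

*Proof.* Constants may now depend on $d$, but not on the steps $\gamma_h\le\gamma$. Write $O_*(x)$ for a quantity bounded by $x$ times a fixed polynomial in $|\xi_t|$.

Let $P$ be the transition operator of the teacher. For $d\ge3$, some power of each walk dominates a multiple of the uniform law on the sphere. By Doeblin's theorem, $P^i$ decays geometrically on bounded mean-zero functions. Since $\sum c_j=0$, the function $B\mapsto\tau_B(\xi)$ has mean zero for every $\xi$.

**Moments.** Stop the process also when $|v_t|>\gamma_h^{-1/4}$, and call the resulting time $t_2\le t_1$. Put $\psi_0(\Theta,B)=\mathbb E_\xi[h\tau_B]$ and $\hat\psi_0=\sum_{i\ge0}P^i\psi_0$. The latter is bounded on $\mathcal T$ and globally Lipschitz in $\Theta$.

Before $t_2$, the increment of $\Theta$ is $O_*(\gamma_h|v|(1+|v|))=O_*(\gamma_h^{3/4}|v|)$. So $u_t=v_t+\gamma\hat\psi_0(\Theta_t,B_t)$ obeys
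$$u_{t+1}=(I-\gamma hh^\top)u_t+\gamma\big[\tau h+\hat\psi_0(\Theta_t,B_{t+1})-\hat\psi_0(\Theta_t,B_t)\big]+O_*\big(\gamma^2+\gamma\gamma_h^{3/4}|u_t|\big).$$
The bracket is $O_*(1)$ and has conditional mean zero. Expand the eighth power about the first term, and use (12) and Young's inequality. For small $\gamma_h$,
$$\begin{aligned}\mathbb E_t|u_{t+1}|^8&\le(1-c\gamma)|u_t|^8+C\big(\gamma\gamma_h^{3/4}|u_t|^8+\gamma^2|u_t|^7+\gamma^2|u_t|^6+\gamma^8\big)\\&\le(1-c\gamma/2)|u_t|^8+C\gamma^5 .\end{aligned}$$
Hence $\mathbb E[|v_t|^8;\,t\le t_2]\le C\gamma^4$.

Put $H_t=1+|v_t|^2/\gamma$. Union bounds over $t\le n$ give
$$\Pr(t_2<t_1)=O(\gamma_h),\qquad\Pr\Big(\max_{t\le t_2}H_t>\gamma_h^{-3/4}\Big)=O(\gamma_h).$$

**Poisson equation.** Let $f(\Theta,v,B)$ be a coordinate of the conditional mean of $(\Theta_{t+1}-\Theta_t)/\gamma\gamma_h$. It has the form $(v^\top Av+v\cdot\psi(B))/\gamma$, with $\psi$ of mean zero. Its coefficients are bounded and Lipschitz on $\mathcal T$, because all $w_k\ne0$ there and the input is Gaussian.

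Let $\mathcal P$ be the transition operator of the frozen chain, and put
$$\mathcal LA=GA+AG-\gamma\,\mathbb E[(h^\top Ah)hh^\top].$$
Direct expansion gives
$$(I-\mathcal P)\frac{v^\top Av}{\gamma^2}=\frac{v^\top(\mathcal LA)v}\gamma-\frac{2v\cdot\mathbb E_\xi[\tau_B(I-\gamma hh^\top)Ah]}\gamma-\mathbb E_\xi[\tau_B^2\,h^\top Ah],$$
$$(I-\mathcal P)\frac{v\cdot\psi}\gamma=\frac{v\cdot(\psi-(I-\gamma G)P\psi)}\gamma-\psi_0\cdot P\psi .$$

The map $A\mapsto A-\gamma\mathcal LA=\mathbb E(I-\gamma hh^\top)A(I-\gamma hh^\top)$ preserves order. By (12) it has norm at most $1-c\gamma$ on symmetric matrices, so $\|\mathcal L^{-1}\|\le1/c$. On mean-zero functions, $\psi\mapsto\psi-(I-\gamma G)P\psi$ has the bounded inverse $\sum_i(I-\gamma G)^iP^i$.

We can therefore solve in turn for the quadratic term, the linear term, and the remaining function of $B$. The coefficient of the linear term is linear in $\tau_B$ and so has mean zero. This produces
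$$\Xi=\frac{v^\top\hat Av}{\gamma^2}+\frac{v\cdot\hat\psi(B)}\gamma+\hat c(B),\qquad(I-\mathcal P)\Xi=f-\text{const}.$$
Taking stationary means identifies the constant as the corresponding coordinate of $F(\Theta)$. By the resolvent identity, $\hat A$, $\hat\psi$ and $\hat c$ are bounded and Lipschitz on $\mathcal T$, uniformly in $\gamma$. Extend them to all $\Theta$ with these properties.

**Summation.** Write $\Xi_t=\Xi(\Theta_t,v_t,B_t)$. For $t\le t_2$, each coordinate of the difference in the lemma is $\gamma\gamma_h$ times the sum of three terms.

1. The boundary term $\Xi_0-\Xi_t$. Since $|\Xi_t|\le CH_t/\gamma$, it contributes at most $C\gamma_h\max_tH_t$, which tends to zero in probability.
2. A martingale, formed by the centred increments of $\Theta/\gamma\gamma_h$ and of $\Xi$ at frozen $\Theta$. Both increments are $O_*(\gamma^{-1/2}H_i)$. By Doob's inequality, its maximal contribution has second moment at most $C(\gamma\gamma_h)^2n/\gamma=O(\gamma_h)$.
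3. The sum of the differences $\Xi(\Theta_{i+1},v_{i+1},B_{i+1})-\Xi(\Theta_i,v_{i+1},B_{i+1})$. Each is $O_*(\gamma_h\gamma^{-1/2}H_i^2)$, so their total absolute contribution has mean $O(\gamma_h\gamma^{-1/2})=O(\gamma_h^{1/2})$.

Together with $\Pr(t_2<t_1)\to0$, these bounds prove the lemma. ∎

**Proof of Theorem 2.** Existence and uniqueness were shown in Appendix A.2. Put $D_t=\|\Theta_t-\Theta^*(\gamma\gamma_ht)\|$. Up to and including the first time that $D_t>\epsilon_0/2$, Proposition A.3 and Lemma A.4 give
$$D_t\le C\gamma\gamma_h\sum_{i<t}(D_i+\epsilon_d)+o(1).$$
Here $C$ does not depend on $d$, and $o(1)$ tends to zero in probability as $\gamma_h\to0$, uniformly in $t$. Gronwall's inequality gives $D_t\le C'\epsilon_d+o(1)$. For large $d$ this is below $\epsilon_0/2$, so the bound holds for all $t\le n$. Finally, $|r_k-r|+|m_k-m|=O(D_t+\epsilon_d)$ for every $k$. Average over $W_0$ by bounded convergence, and let $d\to\infty$. ∎

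**Proof of Corollary 6.** In the first case, (6) has positive speed on $[0,m_\star]$ and crosses $m_\star$ at the time given in (7). In the second, $m$ either decreases or stays at or below a root of $\Psi=\ell$ smaller than $m_\star$. Theorem 2 transfers both statements to all units. ∎

### A.6 Holding the scale fixed

**Proof of Proposition 7.** Rescaling replaces the increment of $u_k=(w_k,\theta_k)$ by its projection orthogonal to $u_k$, up to a constant times its squared length. That remainder is $O_*(\gamma_h^2\gamma H_t^2)$, and its sum over $n$ steps has mean $O(\gamma_h)$. Lemma A.4 therefore holds with the force $F_k-(F_k\cdot u_k)u_k/|u_k|^2$.

The computation of $F$ as the right side of (11) used (4) only to keep $r$ positive and $r^2(1+m^2)\le1$. It gives $F_k\cdot u_k=-Tr^2S+O(\epsilon)$. So the projection adds the common rate $Tr^2S$ to all three equations in (11). This keeps $r^2(1+m^2)=1$ and leaves (3) and (5) unchanged. The Gronwall argument and Appendix A.2 then apply as written.

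If $\ell>1/2-1/\pi$, then $\ell>\Psi(0)$, so Lemma A.1 keeps $m\ge0$. Theorem 4(b) bounds $m$ from above. Hence $r$ and $a$ are bounded below, as is $R$ on $[0,y_+]$. Since $\int y\,d\mu=1$, the same holds for $\Omega$. ∎
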